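\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\lev}[1]{\ell_0^{\leq #1}}
\newcommand{\Nt}[1]{N^{\mathrm{top}}_{#1}}
\newcommand{\Nc}[1]{N^{\mathrm{cen}}_{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Centroid Top-$k$ Norms,\\
Optimally Graded Sequences of Norms\\
and the $\ell_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
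A nondecreasing sequence of $d$ norms is strictly increasingly graded when, for every~$k$, its $k$-th and last terms agree exactly where $\ell_0\leq k$.
Chancelier and De Lara obtained such a sequence from any orthant-strictly monotonic source norm.
We remove all monotonicity assumptions.
To an arbitrary source norm we attach centroid top-$k$ norms, which coincide with the generalized top-$k$ norms in the monotonic case.
We prove that the gap between the source norm and its centroid top-$k$ norm is, at every point, at least $1/(d-k+1)$ times the gap of any increasingly graded sequence that ends at the source norm. For every $k<d$, no construction can guarantee a better constant.
It follows that the centroid sequence is strictly graded whenever some such sequence is, and we characterize this case by a strict triangle inequality.
The norms so obtained form a residual set, whereas orthant-monotonic norms form a nowhere dense set.
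We also characterize the norms that allow linear error bounds, and those that end a strictly decreasingly graded sequence.
\end{abstract}

\section{Introduction}

The \emph{$\ell_0$ pseudonorm} $\ell_0(x)$ of a vector $x\in\RR^d$ is the number of indices $i$ such that $x_i\neq0$.
Its level sets $\lev{k}$ are the feasible sets of sparse optimization.
They are not convex, but each of them is the set where the $\ell_1$ norm equals the sum of the $k$ largest absolute values of the components. This makes difference of convex methods available \cite{GTT}.
Chancelier and De Lara \cite{CD} extended this fact. From a source norm~$N$, they built generalized top-$k$ norms $\Nt{k}$, and they proved that $\lev{k}=\{\Nt{k}=N\}$ for all~$k$ when $N$ is orthant-strictly monotonic.
In their terminology, the sequence $(\Nt{k})_k$ is then strictly increasingly graded.
The assumption is restrictive: a Hilbertian norm $\sqrt{\ps{x}{Qx}}$ satisfies it only if $Q$ is diagonal.
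In this paper, we determine all the norms that are the last term of a strictly increasingly graded sequence, and we give one explicit construction that works for all of them.

First, we introduce the \emph{triangle defect}
\[
\Delta_k(x)=\min\Big\{N(x),\ \inf_{\ell_0(u)\leq k}\big[N(x)+N(u-x)-N(u)\big]\Big\}.
\]
It is the supremum of the gaps $N(x)-M(x)$ over all norms $M\leq N$ that agree with $N$ on~$\lev{k}$.
Second, we define \emph{centroid top-$k$ norms} $\Nc{k}$ from the centroids of the subdifferentials of~$N$ at sparse vectors. They are the generalized top-$k$ norms when $N$ is monotonic.
Third, we prove our main result (Theorem~\ref{th:main}): for \emph{every} norm~$N$,
\[
\frac{\Delta_k}{d-k+1}\ \leq\ N-\Nc{k}\ \leq\ \Delta_k .
\]
No other construction can guarantee a better constant (Theorem~\ref{th:sharp}).
Hence some strictly increasingly graded sequence ends at~$N$ if and only if the centroid sequence is one, if and only if each $\Delta_k$ is positive outside~$\lev{k}$.
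This condition holds for orthant-strictly monotonic norms and for strictly convex norms, and it survives the addition of any seminorm.

The closest earlier results are Propositions 18, 19 and 20 of \cite{CD}.
Besides the theorem recalled above, they give a converse when the dual norm is orthant-strictly monotonic, and a sufficient condition for the generalized $k$-support norms to be strictly decreasingly graded.
We remove the assumption from this converse, and we replace the sufficient condition by a necessary and sufficient one.
Related sequences of norms are used in \cite{CD-Opt,CD-SVVA} to study the generalized convexity of~$\ell_0$, and the faces of their unit balls are described in \cite{CDDP}.
The paper \cite{Sun} considers the difference between a penalty at~$x$ and at a truncation of~$x$, with sufficient conditions for exact penalization.
To our knowledge, neither the existence of a strictly increasingly graded sequence with a prescribed last term, nor the size of its best gap, has been settled before.
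Our tools are classical.
Equality in the triangle inequality is metric betweenness, on which the theory of $d$-convexity rests \cite[Chapter~II]{BMS}.
Suprema of tangent affine functions are standard in convex extension problems \cite{AM}.
The main estimate combines the Hahn--Banach theorem with the centroid inequality of Minkowski and Radon \cite{BF}, applied slice by slice.

We proceed in the following order.
Sect.~\ref{sec:defect} introduces triangle defects.
Sect.~\ref{sec:centroid} defines centroid top-$k$ norms and establishes the key inequality.
Sect.~\ref{sec:l0} contains the main theorem, its optimality and its consequences, among which a characterization of linear error bounds.
Sect.~\ref{sec:decreasing} treats decreasingly graded sequences.

\section{Graded sequences of norms and triangle defects}
\label{sec:defect}

We fix notation in \S\ref{ss:background}.
In \S\ref{ss:defect}, we compute the largest possible gap between a norm and a smaller norm that agrees with it on a union of subspaces.

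\subsection{Background on norms and graded sequences}
\label{ss:background}

Throughout, $d\geq2$, $\ic{1,d}=\{1,\dots,d\}$, and $e_1,\dots,e_d$ is the canonical basis of~$\RR^d$.
We set $\supp(x)=\{i: x_i\neq0\}$ and $\ell_0(x)=|\supp(x)|$.
For $K\subset\ic{1,d}$, we write $\cR_K$ for the subspace of vectors supported in~$K$, and $x_K=\pi_K(x)$ for the orthogonal projection of $x$ onto~$\cR_K$. Thus
\[
\lev{k}=\{x\in\RR^d:\ell_0(x)\leq k\}=\bigcup_{|K|=k}\cR_K .
\]

\subsubsection*{Norms and subdifferentials}

The letter $N$ denotes a norm on $\RR^d$, the \emph{source norm}, with unit ball~$\BB$, unit sphere~$\Sph$ and dual unit ball~$\BB_\star$.
We write $\dist_N$ and $\dist_1$ for distances in the norms $N$ and~$\|\cdot\|_1$.
The subdifferential $\partial N(u)=\{y\in\BB_\star:\ps{u}{y}=N(u)\}$ is nonempty, convex and compact, and the directional derivative satisfies \cite[\S23]{Rock}
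\begin{equation}
N'(u;w)=\inf_{t>0}\frac{N(u+tw)-N(u)}{t}=\max_{y\in\partial N(u)}\ps{w}{y}.
\label{eq:derivative}
\end{equation}
The norm $N$ is \emph{strictly convex} if $\Sph$ contains no nontrivial segment, and \emph{polyhedral} if $\BB$ is a polytope.
It is \emph{monotonic} if $N(x)\leq N(x')$ whenever $|x_i|\leq|x'_i|$ for all~$i$.
It is \emph{orthant-monotonic} if $N(x_J)\leq N(x_K)$ for all $x$ and all $J\subset K$, and \emph{orthant-strictly monotonic} if, moreover, this inequality is strict when $x_J\neq x_K$.
The last two definitions are equivalent to the original ones of \cite{Gries,CD}, by \cite[Propositions~4 and~6]{CD}.

\subsubsection*{Graded sequences}

Following \cite{CD,CD-Opt}, a sequence $(M_k)_{k\in\ic{1,d}}$ of norms is \emph{increasingly graded} if it is nondecreasing and $M_k=M_d$ on $\lev{k}$ for all~$k$.
It is \emph{strictly increasingly graded} if, moreover, $\{M_k=M_d\}=\lev{k}$ for all~$k$.
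For nonincreasing sequences, the same conditions define \emph{(strictly) decreasingly graded} sequences.
We say that the sequence \emph{ends at}~$N$ if $M_d=N$.

The \emph{generalized top-$k$ norm} is $\Nt{k}(x)=\max_{|K|\leq k}N(x_K)$, and its dual norm is the \emph{generalized $k$-support norm}.
The result that we set out to improve is the following.

\begin{theorem}[{\cite[Propositions~13 and~18]{CD}}]
\label{th:CD}
If $N$ is orthant-strictly monotonic, then $(\Nt{k})_{k\in\ic{1,d}}$ is strictly increasingly graded and ends at~$N$.
\end{theorem}

\subsection{Triangle defects}
\label{ss:defect}

From now on, $U$ denotes the union of a nonempty family of linear subspaces of~$\RR^d$.

\begin{definition}
\label{de:defect}
The \emph{triangle defect} of $N$ relative to~$U$ is
\[
\Delta_U(x)=\min\Big\{N(x),\ \inf_{u\in U}\big[N(x)+N(u-x)-N(u)\big]\Big\},\qquad x\in\RR^d .
\]
We write $\Delta_k$ when $U=\lev{k}$.
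The norm $N$ is \emph{$\ell_0$-separating} if $\Delta_k(x)>0$ whenever $1\leq k<\ell_0(x)$.
\end{definition}

The function $\Delta_U$ is nonnegative and even, and it vanishes on~$U$.
Replacing $u$ by $u/t$ and using \eqref{eq:derivative}, we get
\begin{equation}
\Delta_U(x)=\min\Big\{N(x),\ \inf_{u\in U}\ \max_{y\in\partial N(u)}\big[N(x)-\ps{x}{y}\big]\Big\}.
\label{eq:dual}
\end{equation}

\begin{proposition}
\label{pr:largest}
For every $x\in\RR^d$,
\[
\Delta_U(x)=\sup\big\{N(x)-M(x): M\text{ is a norm},\ M\leq N,\ M=N\text{ on }U\big\}.
\]
\end{proposition}

\begin{proof}
$\bullet$ Let $M$ be such a norm. Then $M(x)\geq0$ and, for all $u\in U$,
\[
M(x)\geq M(u)-M(u-x)\geq N(u)-N(u-x).
\]
Hence $N(x)-M(x)\leq\Delta_U(x)$.

$\bullet$ Put $\alpha=N(x)-\Delta_U(x)\geq0$ and $Y=\{y\in\BB_\star:|\ps{x}{y}|\leq\alpha\}$.
Let $u\in U$. By \eqref{eq:dual} at $x$ and at~$-x$, the interval $\{\ps{x}{y}:y\in\partial N(u)\}$ has minimum at most~$\alpha$ and maximum at least~$-\alpha$.
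So it meets $[-\alpha,\alpha]$, that is, $\partial N(u)$ meets~$Y$.
Therefore the seminorm $P=\max_{y\in Y}\ps{\cdot}{y}$ satisfies $P\leq N$, $P=N$ on~$U$, and $P(x)\leq\alpha$.
For $\varepsilon\in\,]0,1[$, the norm $M=(1-\varepsilon)P+\varepsilon N$ takes part in the supremum, and $N(x)-M(x)\geq(1-\varepsilon)\Delta_U(x)$.
\end{proof}

The norm $M$ in this proof depends on~$x$. In the next section, we construct a single norm that achieves a fixed fraction of $\Delta_U$ at all points.

\section{Centroid top-$k$ norms}
\label{sec:centroid}

We define the new norms in \S\ref{ss:definition}, and we compare their gaps with triangle defects in~\S\ref{ss:properties}.

\subsection{Definition and examples}
\label{ss:definition}

The \emph{centroid} of a nonempty compact convex set $C$ is the mean of the uniform probability on~$C$, taken in the affine hull of~$C$. It belongs to~$C$.

\begin{definition}
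Let $g(u)$ be the centroid of $\partial N(u)$. We set
\begin{equation}
\Nc{U}(x)=\max\Big\{\frac{N(x)}{d},\ \sup_{u\in U}\ps{x}{g(u)}\Big\},\qquad x\in\RR^d .
\label{eq:centroid}
\end{equation}
For $k\in\ic{1,d}$, the \emph{centroid top-$k$ norm} $\Nc{k}$ is the function $\Nc{U}$ with $U=\lev{k}$.
\end{definition}

As $g(u)\in\BB_\star$ and $g(-u)=-g(u)$, the supremum in \eqref{eq:centroid} is a seminorm bounded above by~$N$. It equals $N$ on~$U$, because $\ps{u}{g(u)}=N(u)$.
The term $N/d$ only serves to ensure definiteness. Consequently,
\begin{equation}
\Nc{U}\text{ is a norm},\qquad \Nc{U}\leq N,\qquad \Nc{U}=N\text{ on }U,
\label{eq:basic}
\end{equation}
and $\Nc{U}$ is nondecreasing with respect to~$U$.

\subsubsection*{Monotonic source norms}

\begin{proposition}
\label{pr:coincide}
If $N$ is monotonic, or if $N$ is orthant-monotonic and differentiable outside the origin, then $\Nc{k}=\Nt{k}$ for all $k\in\ic{1,d}$.
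\end{proposition}

\begin{proof}
We claim that $\supp(g(u))\subset\supp(u)$. Since $g(0)=0$, we may take $u\neq0$ and an index $i$ with $u_i=0$.
In the first case, changing the sign of the $i$-th coordinate preserves $N$ and~$u$, hence $\partial N(u)$, hence~$g(u)$.
In the second case, $g(u)=\nabla N(u)$, and $t\mapsto N(u+te_i)$ is minimal at~$0$.
In both cases $g(u)_i=0$.

For $u\in\cR_K$, the claim gives $\ps{x}{g(u)}=\ps{x_K}{g(u)}\leq N(x_K)$, with equality for $u=x_K$.
Thus the supremum in \eqref{eq:centroid} is $\Nt{k}(x)$.
Finally, $N(x)\leq\sum_iN(x_{\{i\}})\leq d\,\Nt{k}(x)$.
\end{proof}

\subsubsection*{Hilbertian source norms}

Let $N(x)=\sqrt{\ps{x}{Qx}}$, with $Q$ symmetric positive definite. Then $g(u)=Qu/N(u)$ for $u\neq0$, and $\sup_{u\in\cR_K}\ps{x}{g(u)}$ is the $N$-norm of the $Q$-orthogonal projection of $x$ onto~$\cR_K$. Hence
\[
\Nc{k}(x)^2=\max\big\{N(x)^2/d^2,\ N(x)^2-\dist_N(x,\lev{k})^2\big\}.
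\]

\subsubsection*{An orthant-strictly monotonic source norm}

The new construction can do much better than $\Nt{k}$ even under the assumption of Theorem~\ref{th:CD}.
For $p\in\,]1,\infty[$, the norm $N(x)=|x_1|+|x_2|+|x_1-x_2|+\|x\|_p$ on~$\RR^2$ is orthant-strictly monotonic.
We have $\partial N(e_1)=\{3\}\times[-2,0]$, so that $g(e_1)=(3,-1)$ and, by symmetry, $g(e_2)=(-1,3)$.
At $x=(1,t)$, with $0<t<1$, we find $N(x)=2+(1+t^p)^{1/p}$, $\Nt{1}(x)=3$ and $\Nc{1}(x)=3-t$. Therefore
\[
N(x)-\Nt{1}(x)\leq t^p/p,\qquad\text{whereas}\qquad N(x)-\Nc{1}(x)\geq t .
\]

\subsection{Comparison with the triangle defect}
\label{ss:properties}

\begin{proposition}
\label{pr:key}
Let $N$ be any norm on $\RR^d$ and let $m\geq1$. If $U$ is a union of linear subspaces of codimension at most~$m$, then
\[
\frac{\Delta_U}{m+1}\ \leq\ N-\Nc{U}\ \leq\ \Delta_U .
\]
\end{proposition}

The proof uses two lemmas. The first is a form of the Hahn--Banach theorem, and the second is a sliced form of the Minkowski--Radon inequality.

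\begin{lemma}
\label{le:HB}
Let $E\subset\RR^d$ be a linear subspace, $x\in\RR^d$ and $y\in\BB_\star$. There exists $z\in\BB_\star\cap(y+E^\perp)$ such that
\[
N(x)-\ps{x}{z}\geq\inf_{v\in E}\big[N(x)+N(v-x)-N(v)\big].
\]
\end{lemma}

\begin{proof}
The function $h(w)=\inf_{v\in E}\big[N(v+w)-\ps{v}{y}\big]$ is sublinear, and it is finite because $\ps{w}{y}\leq h(w)\leq N(w)$.
For $w\in E$, the choice $v=-w$ shows that $h(w)=\ps{w}{y}$.
Take $z\in\partial h(-x)$, so that $\ps{\cdot}{z}\leq h$, with equality at~$-x$.
From $h\leq N$, we get $z\in\BB_\star$.
From $\ps{w}{z}\leq\ps{w}{y}$ for all $w$ in the subspace~$E$, we get $z-y\in E^\perp$.
Finally, as $\ps{v}{y}\leq N(v)$, we have $-\ps{x}{z}=h(-x)\geq\inf_{v\in E}[N(v-x)-N(v)]$.
\end{proof}

\begin{lemma}
\label{le:slices}
Let $C\subset\RR^d$ be a nonempty compact convex set with centroid~$c$, let $F$ be a linear subspace of dimension at most~$m$, and let $\gamma\geq0$.
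Let $f$ be an affine function that is nonnegative on~$C$.
Suppose that, for every $y\in C$, there exists $z\in C\cap(y+F)$ with $f(z)\geq\gamma$. Then $f(c)\geq\gamma/(m+1)$.
\end{lemma}

\begin{proof}
Intersecting $F$ with the direction of the affine hull of $C$ does not change the slices $C\cap(y+F)$, $y\in C$. So we may suppose that $F$ lies in this direction. Put $n=\dim F\leq m$.
If $n=0$, then $f\geq\gamma$ on~$C$, and the result follows.

Let $n\geq1$, and let $D$ be a slice of positive $n$-dimensional volume. Choose $z\in D$ with $f(z)\geq\gamma$.
For $t\in[0,1]$, the set $tz+(1-t)D$ is contained in~$D$, it occupies the fraction $(1-t)^n$ of the volume of~$D$, and $f\geq t\gamma$ on it.
Hence the mean of $f$ over $D$ is at least
\[
\gamma\int_0^1(1-t)^n\,dt=\frac{\gamma}{n+1}\geq\frac{\gamma}{m+1}.
\]
By Fubini's theorem, the same lower bound holds for the mean of $f$ over~$C$. This mean is $f(c)$, since $f$ is affine.
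\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:key}]
The upper bound follows from \eqref{eq:basic} and Proposition~\ref{pr:largest}.

For the lower bound, fix $x\in\RR^d$ and $u\in U$. Choose a subspace $E$ of codimension at most $m$ with $u\in E\subset U$.
The affine function $f(y)=N(x)-\ps{x}{y}$ is nonnegative on $C=\partial N(u)$.
Let $y\in C$. As $E\subset U$, Lemma~\ref{le:HB} provides $z\in\BB_\star\cap(y+E^\perp)$ with $f(z)\geq\Delta_U(x)$.
As $u\in E$, we have $\ps{u}{z}=\ps{u}{y}=N(u)$, so that $z\in C$.
Thus Lemma~\ref{le:slices} applies with $F=E^\perp$ and $\gamma=\Delta_U(x)$, and yields
\[
N(x)-\ps{x}{g(u)}\geq\frac{\Delta_U(x)}{m+1}.
\]
This holds for every $u\in U$. In addition, $N(x)-N(x)/d\geq N(x)/2\geq\Delta_U(x)/(m+1)$, because $d\geq2$ and $m\geq1$. We conclude by \eqref{eq:centroid}.
\end{proof}

\section{The $\ell_0$ pseudonorm and centroid top-$k$ norms}
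\label{sec:l0}

The main theorem is in \S\ref{ss:main}. We describe classes of $\ell_0$-separating norms in \S\ref{ss:classes}, prove that the constant is optimal in \S\ref{ss:sharp}, and characterize linear error bounds in~\S\ref{ss:error}.

\subsection{Characterization of the norms that end a strictly increasingly graded sequence}
\label{ss:main}

\begin{theorem}
\label{th:main}
Let $N$ be any norm on $\RR^d$.
The sequence $(\Nc{k})_{k\in\ic{1,d}}$ is increasingly graded and ends at~$N$.
For every increasingly graded sequence $(M_k)_{k\in\ic{1,d}}$ that ends at~$N$, all $k\in\ic{1,d}$ and all $x\in\RR^d$, we have
\begin{equation}
\frac{N(x)-M_k(x)}{d-k+1}\ \leq\ \frac{\Delta_k(x)}{d-k+1}\ \leq\ N(x)-\Nc{k}(x)\ \leq\ \Delta_k(x).
\label{eq:main}
\end{equation}
Moreover, the three statements below are equivalent.
\begin{enumerate}
\item Some strictly increasingly graded sequence of norms ends at~$N$.
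\item The norm $N$ is $\ell_0$-separating.
\item The sequence $(\Nc{k})_{k\in\ic{1,d}}$ is strictly increasingly graded.
\end{enumerate}
\end{theorem}

\begin{proof}
$\bullet$ The sets $\lev{k}$ increase with~$k$, and $\lev{d}=\RR^d$. With \eqref{eq:basic}, this gives the first assertion.

$\bullet$ For $k=d$, all the terms in \eqref{eq:main} vanish. For $k<d$, the first inequality comes from Proposition~\ref{pr:largest}. The other two come from Proposition~\ref{pr:key} with $m=d-k$, since $\lev{k}=\bigcup_{|K|=k}\cR_K$.

$\bullet$ The first inequality in \eqref{eq:main} shows that Item~1 implies Item~2. The second shows that Item~2 implies Item~3. Clearly, Item~3 implies Item~1.
\end{proof}

Thus, for an $\ell_0$-separating norm, the level sets of $\ell_0$ are given by a difference of two norms:
\[
\lev{k}=\{N-\Nc{k}\leq0\},\qquad
\ell_0(x)=\min\{k\in\ic{1,d}:\Nc{k}(x)=N(x)\}\quad\text{for }x\neq0 .
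\]

\subsection{Classes of $\ell_0$-separating norms}
\label{ss:classes}

We first show that one cannot go beyond Theorem~\ref{th:CD} with generalized top-$k$ norms. When the dual norm is orthant-strictly monotonic, this is \cite[Proposition~19]{CD}.

\begin{proposition}
\label{pr:top}
The sequence $(\Nt{k})_{k\in\ic{1,d}}$ is strictly increasingly graded if and only if $N$ is orthant-strictly monotonic.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{th:CD}. For necessity, let $J\subset K$ and $x_J\neq x_K$. Put $z=x_K$ and $l=\ell_0(z)\geq1$.
If $l=1$, then $x_J=0$ and $N(x_J)<N(z)$.
Let $l\geq2$. Every coordinate projection of $z$ other than $z$ itself is a projection on at most $l-1$ coordinates. Hence
\[
\Nt{l-1}(z)<\Nt{d}(z)=\max\{\Nt{l-1}(z),N(z)\},
\]
and so $N(x_J)\leq\Nt{l-1}(z)<N(z)=N(x_K)$.
\end{proof}

Let $\delta(t)=\inf\{1-N(a+b)/2: a,b\in\Sph,\ N(a-b)\geq t\}$, for $t\in[0,2]$, be the modulus of convexity of~$N$.

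\begin{proposition}\quad
\label{pr:classes}
\begin{enumerate}
\item Orthant-strictly monotonic norms are $\ell_0$-separating. Among monotonic norms, there are no others.
\item Strictly convex norms are $\ell_0$-separating, and they satisfy the dimension-free bound
\[
N(x)-\Nc{k}(x)\geq\min\big\{1/2,\ 2\delta\big(\dist_N(x,\lev{k})\big)\big\},\qquad x\in\Sph .
\]
\item The sum of an $\ell_0$-separating norm and of any seminorm is $\ell_0$-separating.
\item If $N$ is $\ell_0$-separating, then every convex subset of $\Sph$ lies in a closed orthant. The converse holds when $N$ is polyhedral.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ Item~1. The first assertion follows from Theorems~\ref{th:CD} and~\ref{th:main}. The second follows from Theorem~\ref{th:main} and Propositions~\ref{pr:coincide} and~\ref{pr:top}.

$\bullet$ Item~2. As $g(0)=0$ and $g(tu)=g(u)$ for $t>0$, we may restrict the supremum in \eqref{eq:centroid} to $u\in\Sph\cap\lev{k}$. For such a~$u$ and for $x\in\Sph$,
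\[
1-\ps{x}{g(u)}=2-\ps{x+u}{g(u)}\geq2-N(x+u)\geq2\delta\big(\dist_N(x,\lev{k})\big).
\]
Together with $1-1/d\geq1/2$, this proves the bound.
By strict convexity and compactness, $\delta(t)>0$ for $t>0$. Since $\lev{k}$ is closed, Item~3 of Theorem~\ref{th:main} holds.

$\bullet$ Item~3. Adding a seminorm $P$ to $N$ cannot decrease $\Delta_k$, because $P(x)\geq0$ and $P(x)+P(u-x)-P(u)\geq0$.

$\bullet$ Item~4. A convex subset of $\Sph$ that lies in no closed orthant contains two points $a,b$ with $a_ib_i<0$ for some~$i$. We have $N(a+sb)=1+s$ for all $s\geq0$.
Choose $t>0$ such that $u=a+tb$ satisfies $u_i=0$, and then $s\in\,]0,t[$ such that $x=a+sb$ has support $\supp(a)\cup\supp(b)$.
With $k=\ell_0(u)$, we have $1\leq k<\ell_0(x)$ and
\[
N(x)+N(u-x)-N(u)=(1+s)+(t-s)-(1+t)=0 .
\]
So $N$ is not $\ell_0$-separating.

Conversely, let $N$ be polyhedral, with every convex subset of $\Sph$ in a closed orthant. Let $x\neq0$ satisfy $\Delta_k(x)=0$.
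There are finitely many sets $\partial N(u)$, so the infimum in \eqref{eq:dual} is attained: $N'(u;-x)=-N(x)$ for some $u\in\lev{k}$.
As $N$ is piecewise linear, $N(u)=N(u-tx)+N(tx)$ for small $t>0$.
Any $y\in\partial N(u)$ then satisfies $\ps{tx}{y}=N(tx)$ and $\ps{u-tx}{y}=N(u-tx)$.
Hence $tx$ and $u-tx$ belong to the cone generated by $\{w\in\BB:\ps{w}{y}=1\}$, which is a convex subset of~$\Sph$.
They therefore lie in a common closed orthant, so that $\supp(x)\subset\supp(u)$ and $\ell_0(x)\leq k$.
\end{proof}

For instance, $x\mapsto\|Ax\|_p$ is $\ell_0$-separating for every injective matrix $A$ and every $p\in\,]1,\infty[$. So is $x\mapsto\|x\|_1+\|Ax\|_1$ for every matrix~$A$.

The converse in Item~4 fails for general norms.
In the plane, take for $\BB$ a linear image of the sum of a disk and a segment, chosen so that the two flat sides are $\pm[e_1,e_1+e_2]$.
They lie in closed orthants, but $N$ is differentiable at~$e_1$, so that \eqref{eq:dual} gives $\Delta_1(e_1+e_2)=0$.

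\subsubsection*{Generic norms}

Equip the set of norms on $\RR^d$ with the topology of uniform convergence on bounded sets.
Strictly convex norms form a dense $G_\delta$ set \cite{Klee}, so that $\ell_0$-separating norms form a residual set.
By contrast, orthant-monotonic norms form a closed set with empty interior.
Indeed, norms that are differentiable outside the origin are dense. If such a norm $N$ is orthant-monotonic, then $\nabla N(e_1)$ is collinear with~$e_1$. This property is lost upon adding $\varepsilon\sqrt{\ps{x}{Qx}}$, where $\varepsilon>0$ and $Q$ is symmetric positive definite with $Q_{21}\neq0$.

\subsubsection*{The rank function}

A direct transposition of $\Nt{k}$ to the rank does not give a norm \cite[\S2.2]{BCDP}, but \eqref{eq:centroid} does.
For $1\leq r<p\leq q$, the set $U$ of $p\times q$ matrices of rank at most~$r$ is a union of subspaces of codimension $(p-r)q$: fix an $r$-dimensional space containing the columns.
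So Proposition~\ref{pr:key} applies with $d=pq$ and $m=(p-r)q$.
As $U$ is closed, the proof of Item~2 also shows that $U=\{\Nc{U}=N\}$ for every strictly convex matrix norm, unitarily invariant or not.

\subsection{Optimality of the constant}
\label{ss:sharp}

The constant $1/(d-k+1)$ in \eqref{eq:main} cannot be improved, even if $\Nc{k}$ is replaced by a norm designed for one source norm and one value of~$k$.

\begin{theorem}
\label{th:sharp}
Let $1\leq k<d$. There exists a strictly convex norm $N$ on~$\RR^d$ with the following property.
For every norm $M\leq N$ that equals $N$ on~$\lev{k}$, and every $\theta>1/(d-k+1)$, there exist $x\in\RR^d$ and a strictly increasingly graded sequence $(M_j)_{j\in\ic{1,d}}$ ending at $N$ such that
\[
N(x)-M(x)<\theta\,\big(N(x)-M_k(x)\big).
\]
\end{theorem}

\begin{proof}
$\bullet$ We construct $N$. Put $m=d-k$, $K=\ic{1,k}$ and $a=e_1+\dots+e_k$.
Let $v_0,\dots,v_m\in\cR_K^\perp$ be the vertices of a regular simplex, with $\|v_i\|_2=1$ and $\ps{v_i}{v_j}=-1/m$ for $i\neq j$. Set
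\[
P(x)=\max_{0\leq j\leq m}|\ps{x}{a+v_j}|,\qquad N=\|\cdot\|_2+P .
\]
The norm $N$ is strictly convex, because $\|\cdot\|_2$ is.
Let $V$ be the open cone of the vectors $u$ such that $u_i>0$ for all $i\in K$ and $\ps{u}{a+v_j}>0$ for all~$j$. It contains~$a$.
Every $u\in V\cap\lev{k}$ belongs to~$\cR_K$, and therefore
\begin{equation}
\partial N(u)=\frac{u}{\|u\|_2}+a+\co\{v_0,\dots,v_m\}.
\label{eq:simplex}
\end{equation}

$\bullet$ We bound the gap of $M$ from above. Let $y\in\partial M(a)$. Since $M\leq N$ and $M(a)=N(a)$, we have $y\in\partial N(a)$.
So $y=a/\|a\|_2+a+\sum_j\lambda_jv_j$, with $\lambda_j\geq0$ and $\sum_j\lambda_j=1$. After renumbering, $\lambda_0\leq1/(m+1)$.
Put $x_t=a-tm\,v_0$ for small $t>0$. Then
\[
\ps{x_t}{a+v_0}=k-mt,\qquad \ps{x_t}{a+v_j}=k+t\ \ (j\geq1),\qquad P(x_t)=k+t .
\]
It follows that $M(x_t)\geq\ps{x_t}{y}=\sqrt k+k+t\big(1-(m+1)\lambda_0\big)\geq\sqrt k+k$. Hence
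\begin{equation}
N(x_t)-M(x_t)\leq\sqrt{k+m^2t^2}-\sqrt k+t=t+O(t^2).
\label{eq:upper}
\end{equation}

$\bullet$ We bound $\Delta_k(x_t)$ from below, using \eqref{eq:dual}.
If $u\in V\cap\lev{k}$, the subgradient $z=u/\|u\|_2+a+v_0$ given by \eqref{eq:simplex} satisfies
\[
N(x_t)-\ps{x_t}{z}\geq(k+t)-(k-mt)=(m+1)t .
\]
If $u\notin V$ and $u\neq0$, every $z\in\partial N(u)=u/\|u\|_2+\partial P(u)$ satisfies
\[
N(x_t)-\ps{x_t}{z}\geq\|x_t\|_2-\max\{\ps{x_t}{w}:\|w\|_2=1,\ w\notin V\}.
\]
The right-hand side does not depend on $u$ and is continuous in~$t$. It is positive at $t=0$, because the maximum is over a compact set that does not contain $a/\|a\|_2$.
If $u=0$, the maximum in \eqref{eq:dual} is $2N(x_t)$.
As $N(x_t)\to N(a)>0$, we obtain $\Delta_k(x_t)\geq(m+1)t$ for all small $t>0$.

$\bullet$ We conclude. As $\theta(m+1)>1$, this bound and \eqref{eq:upper} give a point $x=x_t$ with $N(x)-M(x)<\theta\Delta_k(x)$.
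By Proposition~\ref{pr:largest}, there is a norm $M'\leq N$, equal to $N$ on~$\lev{k}$, such that $N(x)-M(x)<\theta(N(x)-M'(x))$.
Put $M'_j=M'$ for $j\leq k$ and $M'_j=N$ for $j>k$. This sequence is increasingly graded.
The sequence $(\Nc{j})_j$ is strictly increasingly graded, by Proposition~\ref{pr:classes} and Theorem~\ref{th:main}.
Hence $M_j=(1-\varepsilon)M'_j+\varepsilon\Nc{j}$ has all the required properties for small $\varepsilon>0$.
\end{proof}

\subsection{Linear error bounds}
\label{ss:error}

Let $(M_k)_k$ be increasingly graded and end at~$N$.
If $N-M_k\geq c\,\dist_1(\cdot,\lev{k})$ with $c>0$, then the gap is an exact penalty for Lipschitz criteria \cite[Proposition~2.4.3]{Clarke}.
Conversely, exactness for the criterion $-\dist_1(\cdot,\lev{k})$ requires such a bound.
We show that these bounds hold at all levels only for norms that contain a multiple of the $\ell_1$ norm as a summand, and we identify the best constant.

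\begin{proposition}
\label{pr:error}
For a norm $N$ and a real number $c>0$, the three statements below are equivalent.
\begin{enumerate}
\item Some increasingly graded sequence $(M_k)_{k\in\ic{1,d}}$ ending at $N$ satisfies $N-M_k\geq c\,\dist_1(\cdot,\lev{k})$ for all~$k$.
\item Some norm $M$ equals $N$ on $\lev{d-1}$ and satisfies $N(x)-M(x)\geq c\min_i|x_i|$ for all~$x$.
\item The function $P=N-c\|\cdot\|_1$ is a seminorm.
\end{enumerate}
When they hold, $N-\Nc{k}\geq c\,\dist_1(\cdot,\lev{k})/(d-k+1)$ for all~$k$.
\end{proposition}

\begin{proof}
$\bullet$ Item~1 implies Item~2: take $M=M_{d-1}$.

$\bullet$ Item~2 implies Item~3. As $P$ is even and positively homogeneous, it suffices to show that it is convex.
By continuity, it is enough to do so on the segments $[x,x']$ such that $x$ and $x'$ have no zero component and $x_ix'_j\neq x_jx'_i$ for all $i\neq j$, because such pairs are dense.
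No point of such a segment has two zero components.

Put $w=x'-x$ and $\varphi(t)=P(x+tw)$ for $t\in[0,1]$.
The continuous function $\varphi$ is convex on each of the finitely many intervals where no component of $x+tw$ vanishes, since $\|x+tw\|_1$ is affine there.
Let $u=x+t_0w$ be a point where a component, say~$u_i$, vanishes.
Then $(N-M)(u)=0$ and $(N-M)(u\pm sw)\geq cs|w_i|$ for small $s>0$. As $M$ is convex, we get
\[
N'(u;w)+N'(u;-w)\geq M'(u;w)+M'(u;-w)+2c|w_i|\geq2c|w_i| .
\]
For the norm $\|\cdot\|_1$, the sum of these two directional derivatives is exactly $2|w_i|$.
Hence the right derivative of $\varphi$ at $t_0$ is at least its left derivative, and $\varphi$ is convex on $[0,1]$.

$\bullet$ Item~3 implies Item~1. The norms $M_k(x)=P(x)+c\max_{|K|\leq k}\|x_K\|_1$ are nondecreasing in~$k$, and $N-M_k=c\,\dist_1(\cdot,\lev{k})$.

$\bullet$ The last assertion follows from Item~1 and \eqref{eq:main}.
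\end{proof}

\section{Strictly decreasingly graded sequences}
\label{sec:decreasing}

We complete the picture with decreasing sequences, for which no new construction is needed.
We give the exact condition in \S\ref{ss:nested}, and we compare the two kinds of sequences for polyhedral norms in~\S\ref{ss:facets}.

\subsection{Norms with nested supports}
\label{ss:nested}

We say that $N$ has \emph{nested supports} if $N(y+z)=N(y)+N(z)$ implies that one of the sets $\supp(y)$, $\supp(z)$ contains the other.
Strictly convex norms have this property.
The \emph{coordinate-$k$ norm} of $N$, introduced in \cite{CD-Opt}, is the norm with unit ball $\co(\BB\cap\lev{k})$.

\begin{proposition}
\label{pr:nested}
For a norm $N$, the three statements below are equivalent.
\begin{enumerate}
\item Some strictly decreasingly graded sequence of norms ends at~$N$.
\item The norm $N$ has nested supports.
\item The coordinate-$k$ norms of $N$ are strictly decreasingly graded.
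\end{enumerate}
Moreover, the generalized $k$-support norms of an arbitrary source norm are strictly decreasingly graded if and only if its generalized $d$-support norm has nested supports.
\end{proposition}

\begin{proof}
The coordinate-$k$ norms are decreasingly graded and end at~$N$, so Item~3 implies Item~1.

$\bullet$ Item~1 implies Item~2. Let $(M_k)_k$ be the sequence, and let $y,z\neq0$ satisfy $N(y+z)=N(y)+N(z)$.
A subgradient of $N$ at $y+z$ is a subgradient at both $y$ and~$z$, so $N(y+tz)=N(y)+tN(z)$ for all $t>0$.
With $k=\max\{\ell_0(y),\ell_0(z)\}$, we get
\[
N(y+tz)\leq M_k(y+tz)\leq M_k(y)+tM_k(z)=N(y+tz).
\]
Hence $\ell_0(y+tz)\leq k$ for all $t>0$. This gives $|\supp(y)\cup\supp(z)|\leq k$, so the supports are nested.

$\bullet$ Item~2 implies Item~3. Let $y\in\Sph$ be a convex combination, with positive weights, of vectors $y^j\in\BB\cap\lev{k}$. We must show that $\ell_0(y)\leq k$.
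Any $v\in\partial N(y)$ satisfies $\ps{y^j}{v}=1$ for all~$j$, whence $N(y^i+y^j)=2=N(y^i)+N(y^j)$.
So the supports of the $y^j$ form a chain, and the largest of them contains $\supp(y)$.

$\bullet$ By \cite[Proposition~12]{CD}, the generalized $k$-support norm has unit ball $B_k=\co\bigcup_{|K|\leq k}\pi_K(\BB_\star)$.
Thus $B_k\subset\co(B_d\cap\lev{k})$.
Conversely, if $y\in B_d\cap\cR_J$ with $|J|\leq k$, then $y=\pi_J(y)\in\co\bigcup_K\pi_{J\cap K}(\BB_\star)\subset B_k$.
So the generalized $k$-support norms are the coordinate-$k$ norms of the generalized $d$-support norm, and the last assertion follows.
\end{proof}

For an orthant-monotonic source norm, the generalized $d$-support norm is the dual norm \cite[Proposition~13]{CD}.
Nested supports are thus the exact substitute for the strict convexity assumed in \cite[Proposition~20]{CD}.

\subsection{The polyhedral case}
\label{ss:facets}

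Polyhedral norms can have nested supports, but only with many facets.

\begin{proposition}
\label{pr:facets}
Among polyhedral norms on $\RR^d$, the least number of facets of the unit ball is $2^d$ for those that end a strictly increasingly graded sequence, and $2^{d-1}d!$ for those that end a strictly decreasingly graded sequence.
\end{proposition}

\begin{proof}
$\bullet$ In the increasing case, each facet lies in a closed orthant by Proposition~\ref{pr:classes}, so there are at least $2^d$ facets. The $\ell_1$ norm achieves this number.

$\bullet$ Let $N$ be polyhedral with nested supports. The facets of $\BB$ correspond to the vertices of~$\BB_\star$.
Given a permutation $\sigma$ of $\ic{1,d}$ and signs $s\in\{-1,1\}^d$, let $v$ be the vertex of $\BB_\star$ that maximizes $(s_1v_{\sigma(1)},\dots,s_dv_{\sigma(d)})$ lexicographically.
For small $\varepsilon>0$, all the vectors $p^j=\sum_{i\leq j}\varepsilon^is_ie_{\sigma(i)}$, $j\in\ic{1,d}$, belong to the convex cone $C_v=\{y:\ps{y}{v}=N(y)\}$.
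As $N$ is additive on~$C_v$, the supports of the elements of $C_v$ form a chain.

Suppose that $(\tilde\sigma,\tilde s)$, with vectors $\tilde p^j$, yields the same vertex~$v$. Comparing the supports of $p^j$ and $\tilde p^j$, we get $\tilde\sigma=\sigma$.
If $\tilde s_j\neq s_j$ for some $j<d$, then, for a suitable $t>0$, the support of $p^{j+1}+t\tilde p^j\in C_v$ contains $\sigma(j+1)$ but not~$\sigma(j)$. It is then not comparable with $\supp(p^j)$, which is impossible.
So each vertex comes from at most two of the $2^dd!$ pairs $(\sigma,s)$, and $\BB$ has at least $2^{d-1}d!$ facets.

$\bullet$ Let $W$ be the set of the $2^{d-1}d!$ vectors obtained from $(d-1,\dots,1,0)$ by permutations and changes of sign.
Then $N=\max_{v\in W}\ps{\cdot}{v}$ is a sorted $\ell_1$ norm \cite{SLOPE}, whose unit ball has at most $|W|$ facets.
If $N(y+z)=N(y)+N(z)$, some $v\in W$ achieves the maximum for both $y$ and~$z$.
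By the rearrangement inequality, $|v_i|>|v_j|$ implies $|y_i|\geq|y_j|$ and $|z_i|\geq|z_j|$.
As the $|v_i|$ are distinct, $\supp(y)$ and $\supp(z)$ are initial segments for the same total order, hence they are nested.
\end{proof}

\section{Conclusion}

Writing a sparsity constraint as an equality between two norms does not require any monotonicity.
What it requires of the source norm is that the triangle defects be positive outside the level sets of~$\ell_0$.
Whenever this holds, the centroid top-$k$ norms form a strictly increasingly graded sequence.
For every source norm, their gaps are within a factor $d-k+1$ of the largest possible ones, and this factor is optimal.
Table~\ref{tab:results} gathers the characterizations obtained.

\begin{table}[htbp]
\centering
\begin{tabular}{|p{7.2cm}|p{5.6cm}|l|}
\hline
Property & Necessary and sufficient condition & Result\\
\hline\hline
The generalized top-$k$ norms are strictly increasingly graded & $N$ is orthant-strictly monotonic & Prop.~\ref{pr:top}\\
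\hline
The centroid top-$k$ norms are strictly increasingly graded & $N$ is $\ell_0$-separating & Th.~\ref{th:main}\\
\hline
Some strictly increasingly graded sequence ends at $N$ & $N$ is $\ell_0$-separating & Th.~\ref{th:main}\\
\hline
Some such sequence has all its gaps at least $c\,\dist_1(\cdot,\lev{k})$ & $N-c\|\cdot\|_1$ is a seminorm & Prop.~\ref{pr:error}\\
\hline
Some strictly decreasingly graded sequence ends at $N$ & $N$ has nested supports & Prop.~\ref{pr:nested}\\
\hline
\end{tabular}
\caption{Summary of the characterizations. In the first row, sufficiency is due to \cite{CD}.}
\label{tab:results}
\end{table}

We have not addressed computation. For a Hilbertian source norm, evaluating $\Nc{k}$ already involves a best subset selection problem. It would be useful to identify the nonmonotonic source norms whose centroid top-$k$ norms can be evaluated efficiently.

\end{document}
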